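# Rényi Entropy Gives the Exact Asymptotic Cost of Reward-Free Exploration under Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Cai, Huang and Li proposed the Rényi entropy of the state-action distribution as a tractable surrogate objective for reward-free exploration. We show that in a Bayesian model of continuous control it is the exact objective. The model has a compact $D$-dimensional state-action box, a Matérn prior of smoothness $\nu$ on the dynamics, Gaussian noise, and positive continuous transition densities. Rewards are normalized and may depend on the outcome of a transition.

In this model we determine the optimal planning error, including its leading constant, as the number of episodes grows. The number of episodes needed is proportional to the exponential of the largest achievable Rényi entropy of order $\alpha=(\nu+D)/(2\nu+D)$. The lower bound holds for all adaptive algorithms, and any algorithm that attains it must asymptotically maximize this entropy. After a short pilot phase, a single exploratory policy attains it. Maximizing Shannon entropy can lose an arbitrarily large factor.

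We also identify the limit of curiosity-driven exploration. In any episodic MDP on a box with a non-singular occupancy measure, an agent that plans near-optimally for a power $p\in(0,1]$ of the Matérn posterior variance converges to the maximizers of Rényi entropy of order $1-2p\nu/(2\nu+D)$.

## 1 Introduction

An agent that explores before it knows its task needs an objective other than reward. This raises a basic question: *which objective is the right one?* The reward-free framework of Jin et al. (2020) makes the question precise. The agent first collects transitions without rewards, and must then plan well for every reward function from those transitions alone.

Zhang et al. (2021) proposed to learn one policy that maximizes the Rényi entropy of the state-action distribution, with continuous problems in mind. They argued that it is a better surrogate than the Shannon entropy used by Hazan et al. (2019), and proved a sample bound for finite MDPs. Their theory does not cover continuous spaces, and it leaves the order of the entropy open: the bound is best as the order tends to $0$, while their experiments favor $1/2$. It also does not say whether some other objective, or a fully adaptive explorer, could do better.

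Later work obtained minimax rates for finite MDPs (Ménard et al. 2021; Li et al. 2023; Ridel and Cohen 2026) and studied power-type coverage objectives there (Gu, Mitra and Javidi 2026). For continuous spaces, Kayal et al. (2025) prove the rate $\varepsilon^{-2-D/\nu}$, up to logarithms and powers of the horizon, when transition densities lie in a Matérn RKHS. A separate line of work rewards the uncertainty of a learned model (Houthooft et al. 2016; Sekar et al. 2020; Mutný, Janik and Krause 2023). The closest to our setting is Sukhija et al. (2023), who bound the decay of this uncertainty for Gaussian process (GP) models.

Rates alone cannot select an objective, because many exploration methods share a rate. Nor is entropy always a sound choice: Viteri et al. (2026) give a three-state example in which maximizing it is strictly dominated. We therefore compute the leading constant, instance by instance, in a GP model. To our knowledge, this is the first sharp constant for reward-free exploration in a continuous MDP, and the first proof that an entropy objective is necessary for it.

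The paper makes three contributions.

- (Section 3) Under Assumption 2.1, and for normalized outcome-dependent rewards, the optimal asymptotic planning error is an explicit function of the maximal Rényi entropy of order $(\nu+D)/(2\nu+D)$. Every optimal algorithm maximizes this entropy in the limit.
- (Section 4) In the same setting, two algorithms attain the optimum without knowing the dynamics. One collects almost all its data with a single entropy-maximizing policy. The other follows the posterior standard deviation.
- (Section 4) Without Assumption 2.1, and given near-optimal planning, Matérn uncertainty bonuses maximize a Rényi entropy in the limit. The kernel and the shape of the bonus determine its order.

## 2 Preliminary

**Occupancies.** States and actions lie in compact boxes $\mathcal S\subset\mathbb R^{d_S}$ and $\mathcal A\subset\mathbb R^{d_A}$, with $d_S,d_A\ge1$. Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ and $D=d_S+d_A$. An episode has $H$ steps. A policy is Markov, possibly randomized and step-dependent. Its occupancy is $d^\pi=\sum_{h\le H}\mathrm{Law}(x_h)$, a measure of mass $H$. History-dependent behavior produces no other occupancies (Puterman 1994, §5.5).

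Let $\mathcal K$ be the weak closure of the set of occupancies, which is convex and compact. Put
$$U(w)=\sup_\pi\langle w,d^\pi\rangle,\qquad \langle w,d\rangle=\int w\,\mathrm dd .$$
Let $\mu_T$ be the counting measure of the pairs visited in $T$ episodes, and let $z_T=\mu_T/T$. We write $\operatorname{dist}$ for a metric of weak convergence. By the martingale law of large numbers, $\operatorname{dist}(z_T,\mathcal K)\to0$ for every agent.

**Rényi entropy.** Let $z^{ac}$ be the density of the absolutely continuous part of $z$. For $0<\gamma<1$, define
$$R_\gamma(z)=\int_{\mathcal X}(z^{ac})^\gamma=H^\gamma\exp\big((1-\gamma)\,\mathrm{Ent}_\gamma(z/H)\big),\qquad R^*_\gamma=\max_{\mathcal K}R_\gamma ,$$
where $\mathrm{Ent}_\gamma$ is the Rényi entropy of order $\gamma$. Let $\mathcal Z_\gamma$ be the set of maximizers. It is nonempty, and its members have the same density $z^{ac}$ (Lemma A.1).

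**Posterior variance.** Fix $\nu>0$ and $\sigma>0$, and let $m=\nu+D/2$. The Matérn kernel $k$ is the reproducing kernel of the norm
$$\|g\|^2=(2\pi)^{-D}\int(1+|\omega|^2)^m|\hat g(\omega)|^2\,\mathrm d\omega .$$
Other amplitudes and length scales reduce to this one by rescaling. For a finite measure $\mu$, put
$$\|g\|_\mu^2=\|g\|^2+\sigma^{-2}\int g^2\,\mathrm d\mu,\qquad v_\mu(x)=\max\{g(x)^2:\|g\|_\mu\le1\}.$$
The reproducing kernel of $\|\cdot\|_{\mu_T}$ is the usual GP posterior covariance, and $v_T=v_{\mu_T}$ is the posterior variance. We use the constants
$$b=\frac{\nu}{2\nu+D},\qquad\alpha=1-b,\qquad\theta=1-2b,\qquad c_0=\frac1{(2\pi)^{D}}\int\frac{\mathrm d\omega}{1+|\omega|^{2m}},\qquad\kappa=\sqrt{c_0}\,\sigma^{2b}.$$

**Assumption 2.1 (GP environment).** The unknown function $f:\mathcal X\to\mathbb R^q$ has independent centered GP coordinates with kernel $k$. After playing $x$, the agent observes an outcome $y\sim N(f(x),\sigma^2I)$ and moves to $s'\sim\Gamma(\cdot\mid x,y)$, where the kernel $\Gamma$ is known. When $y\sim N(\bar y,\sigma^2I)$, the next state has a density $P(s'\mid x,\bar y)$ that is positive and jointly continuous. The initial state has a known, positive, continuous density.

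For example, $y$ may be a displacement, with $s'=s+y$ wrapped around the box. Under this assumption $\mathcal K$, $U$, $R^*_\gamma$ and $\mathcal Z_\gamma$ depend on $f$. We write $\hat f_T$ for the posterior mean.

**Planning error.** A reward is a sequence of bounded Borel functions $r_h(s,a,y)$, upper semicontinuous in $a$. Optimal policies then exist (Brown and Purves 1973). Let $J(\pi;r)$ be the expected return and $V_h^*$ the optimal value function. We call $r$ *normalized* if, for all $h$ and $x$, the function
$$y\mapsto F_h(x,y)=r_h(x,y)+\int V^*_{h+1}(s')\,\Gamma(\mathrm ds'\mid x,y)$$
has oscillation at most $1$. Any reward with values in $[0,1]$ becomes normalized after division by $H$.

An algorithm explores for $T$ episodes in any adaptive way, and may know $T$. It then maps each reward $r$ measurably to a policy $\hat\pi_r$. Its error is
$$\mathrm{Err}_T=\sup_{r\text{ normalized}}\Big(\max_\pi J(\pi;r)-J(\hat\pi_r;r)\Big).$$
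The symbol $o_P(1)$ denotes random variables that tend to zero in probability, jointly over $f$ and the interaction. Our proofs bound $\mathrm{Err}_T$ on both sides by measurable quantities.

## 3 The optimal objective for the exploration phase

**Where does the order come from?** We begin with an informal calculation. Data with density $Tz$ leave a posterior standard deviation of about $\kappa(Tz(x))^{-b}$. A policy with occupancy $d$ therefore accumulates a model error proportional to $\int d\,z^{-b}$. The function $z^{-b}$ is, up to a factor, the gradient of $\int z^{1-b}$. So the maximizer of $R_\alpha$ should also minimize the error of the worst policy, as in the equivalence theorem of Kiefer and Wolfowitz (1960).

This calculation leaves out the main difficulties. An adaptive agent may place its samples irregularly at fine scales. Also, a planner might act well despite a poor model, especially since the reward it receives may reveal information about $f$. The next theorem shows that neither possibility helps. Put
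$$\Lambda_T=\sqrt{\frac{2d_A\log T}{2\nu+D}},\qquad \varepsilon_T=\frac{2\kappa\Lambda_T}{\sigma\sqrt{2\pi}}\;T^{-b}.$$

**Theorem 3.1.** *Under Assumption 2.1, with $\alpha=(\nu+D)/(2\nu+D)$, the following hold as $T\to\infty$.*

1. *(Lower bound.) Every algorithm satisfies $\mathrm{Err}_T\ge(R_\alpha^*-o_P(1))\,\varepsilon_T$.*
2. *(Attainment.) Algorithms 1 and 2 of Section 4 satisfy $\mathrm{Err}_T\le(R^*_\alpha+o_P(1))\,\varepsilon_T$. Algorithm 1 uses a suitable deterministic sequence of grid sizes $n_T\to\infty$.*
3. *(Necessity.) Every algorithm that satisfies the bound in part 2 has $\operatorname{dist}(z_T,\mathcal Z_\alpha)\to0$ in probability.*

The proof is in Appendix D. Solving $R_\alpha^*\varepsilon_T=\varepsilon$ gives the number of episodes at which the optimal error reaches $\varepsilon$:
$$T(\varepsilon)\sim\exp\Big(\max_{z\in\mathcal K}\mathrm{Ent}_\alpha(z/H)\Big)\cdot\frac{H^{1+D/\nu}}{\sigma^{D/\nu}}\cdot\left(\frac{4c_0d_A\log(1/\varepsilon)}{\pi\nu\,\varepsilon^2}\right)^{1+D/(2\nu)} .$$
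The function $f$ enters only through the maximal entropy. The order $\alpha$ is close to $1/2$ for very smooth dynamics and approaches $1$ as $D/\nu$ grows.

**Can another entropy replace it?** By part 3, an objective can be optimal only on instances where it leads to $\mathcal Z_\alpha$. For Shannon entropy the loss is unbounded.

**Corollary 3.2.** *For any $\nu,d_S,d_A$ and any $C$, there is an environment satisfying Assumption 2.1, with $H=2$, that has the following property. Every algorithm whose $z_T$ converges in probability to the Shannon entropy maximizer has $\mathrm{Err}_T\ge(CR_\alpha^*-o_P(1))\,\varepsilon_T$.*

The example is in Appendix E.

**What are the limits of the theorem?** It is Bayesian and asymptotic, so it is not formally comparable with worst-case bounds over an RKHS ball. Positivity makes every region reachable, perhaps with tiny probability, and the $o_P(1)$ terms depend on that probability. For rewards $r_h(s,a)\in[0,1]$, part 2 applies with an extra factor $H$. Parts 1 and 3 use rewards that depend on the outcome $y$, and we do not claim them for the smaller class.

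## 4 Method

Both algorithms use the *plug-in planner*, which returns an optimal policy for $r$ in the model $\hat f_T$. We make no claims about computation time.

**A single exploratory policy.** The grid $\mathcal G_n$ splits every side of $\mathcal X$ into $n$ equal parts. Each cell $Q$ is the product of a state cell and an action cell. Given a model $\tilde f$, let $\mathcal M_n(\tilde f)$ be the finite MDP on these cells whose transition probabilities from $Q$ are those of $\tilde f$ at the center of $Q$.

> **Algorithm 1 (entropy maximization).**
> 1. Play uniform actions for $\lceil\sqrt T\rceil$ episodes. Let $\tilde f$ be the posterior mean.
> 2. Find a policy of $\mathcal M_n(\tilde f)$ whose occupancy $\tilde d$ maximizes $\sum_Q\tilde d(Q)^\alpha$.
> 3. Let $\mathcal A_\partial\subset\mathcal A$ be a union of closed slabs around the faces of the action cells, of total volume at most $n^{-2}$.
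> 4. In all remaining episodes, use the following policy. With probability $1/n$, play uniformly in $\mathcal A_\partial$. Otherwise, draw an action cell from the policy of line 2 and play uniformly in it.

This follows the design of Zhang et al.: learn one policy, collect data with it, and then plan. The slabs correct for the larger regression error near edges.

**Curiosity.** The second algorithm never computes an entropy.

> **Algorithm 2 (uncertainty bonus).** In episode $t$, play a policy that is optimal for the reward $\sqrt{v_{t-1}}$ in the model $\hat f_{t-1}$.

Its analysis rests on a result about general bonuses. This result needs neither a prior nor positive transition densities.

**Theorem 4.1.** *Consider any episodic MDP on $\mathcal X$ with Borel transitions. Let $\varphi$ be continuous and nondecreasing, with $\varphi(v)/v^p\to1$ as $v\downarrow0$ for some $p\in(0,1]$. Put $\beta=2bp$ and $\gamma=1-\beta$, and assume $R_\gamma^*>0$. Suppose that the policy $\pi_t$ of episode $t$ satisfies, almost surely,*
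$$\langle\varphi(v_{t-1}),d^{\pi_t}\rangle\ge(1-o(1))\,U(\varphi(v_{t-1})).$$
*Then, almost surely,*
$$\operatorname{dist}(z_T,\mathcal Z_\gamma)\to0\qquad\text{and}\qquad U(\varphi(v_T))\sim\kappa^{2p}R^*_\gamma\,T^{-\beta}.$$

The proof is in Appendix C.

**Discussion.** The standard deviation bonus has $p=1/2$ and yields the optimal order $\alpha$. The variance bonus yields the order $D/(2\nu+D)$. So does the information bonus $\sigma^2\log(1+v/\sigma^2)$, the idealized objective of Sukhija et al. (2023). Zhang et al. noticed that the count bonus $N^{-1/2}$ resembles their gradient at order $1/2$. Theorem 4.1 establishes such a correspondence in continuous spaces.

The proofs use several classical ideas. Convergence of greedy designs in finite dimension is due to Wynn (1970). Powers of a density appear in eigenvalue asymptotics (Widom 1963), quantization (Zador 1982) and nonparametric regression (Silverman 1984; Müller 1984). Bounding summed variances by a log-determinant comes from Srinivas et al. (2010); see Janz, Akhavan and Tsybakov (2026) on the growth of that determinant. Disjoint bumps were used to obtain sharp constants by Korostelev (1993).

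## 5 Conclusion

For GP dynamics with positive transition densities and normalized outcome-dependent rewards, one Rényi entropy determines the asymptotic cost of reward-free exploration, and every optimal explorer maximizes it. Matérn uncertainty bonuses lead to Rényi maximizers in far more general MDPs. The sharp constant remains open when transition densities may vanish, and when rewards depend only on the state and action.

## A The dual of Rényi entropy

Fix $\gamma\in(0,1)$ and $\beta=1-\gamma$. A *weight* is a strictly positive continuous function $w$ on $\mathcal X$. Put
$$\Psi_w(z)=\gamma\langle w,z\rangle+\beta\int w^{-\gamma/\beta}.$$
This is weakly continuous in $z$ and bounded away from zero. Given a measure $z$ of mass $H$, a grid $\mathcal G_n$ and $\eta>0$, the *smoothed density* $u$ of $z$ equals $u_Q=z(Q)/|Q|+\eta$ on each cell $Q$.

**Lemma A.1.**

1. *$R_\gamma(z)=\inf_w\Psi_w(z)$, and a fixed countable set of weights suffices.*
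2. *$R_\gamma^*$ is attained, all maximizers have the same density $z_*$, and $R_\gamma^*=\inf_w\big(\gamma U(w)+\beta\int w^{-\gamma/\beta}\big)$.*
3. *For each weight $w$ there is $\delta=\delta(w,n,\eta)$, tending to zero as $n\to\infty$ and $\eta\to0$, such that for all $z$ of mass $H$,*
$$U(u^{-\beta})\ge\int u^{-\beta}z_*\ge(R_\gamma^*)^{1/\gamma}\big(\Psi_w(z)+\delta\big)^{-\beta/\gamma}.$$

*Proof.* 1. Young's inequality gives $t^\gamma\le\gamma wt+\beta w^{-\gamma/\beta}$, with equality at $w=t^{-\beta}$. Hence $R_\gamma\le\Psi_w$. Conversely, clip $(z^{ac})^{-\beta}$ to $[\epsilon,1/\epsilon]$, and set it to $\epsilon$ on a null set that carries the singular part of $z$. Approximate this function in $L^1(z+\mathrm{Leb})$ by continuous functions with the same bounds. Then let $\epsilon\to0$ and use dominated convergence. Any countable dense set of weights gives the same infimum.

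2. By part 1, $R_\gamma$ is upper semicontinuous, so its maximum is attained. Strict concavity of $t^\gamma$ makes the density unique. The formula follows from Sion's minimax theorem, since $\Psi_w(z)$ is affine in $z$ and convex in $w$.

3. The first inequality is the portmanteau theorem applied to the lower semicontinuous version of $u^{-\beta}$. Hölder's inequality gives $R_\gamma^*\le(\int u^{-\beta}z_*)^\gamma(\int u^\gamma)^\beta$. Young's inequality gives $\int u^\gamma\le\Psi_w(z)+\delta$, with $\delta=H\max_Q\operatorname{osc}_Qw+\eta\int w$. ∎

## B Sharp estimates of the posterior variance

This appendix is deterministic. Write $|G|_m^2=(2\pi)^{-D}\int|\omega|^{2m}|\hat G|^2$. By Fourier inversion and Cauchy–Schwarz,
$$c_0=\sup\Big\{G(0)^2:\ |G|_m^2+\int G^2\le1\Big\},\tag{1}$$
and functions in $C_c^\infty$ approach the supremum.

**Lemma B.1 (local upper bound).** *Let $\lambda_j\to\infty$ and $\rho_j=(\sigma^2/\lambda_j)^{1/(2m)}$. Given finite measures $\mu_j$ and points $x_j$, put $\tilde\mu_j(E)=\mu_j(x_j+\rho_jE)/(\lambda_j\rho_j^D)$. If $\liminf\tilde\mu_j(E)\ge|E|$ for every cube $E$, then*
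$$\limsup_j\lambda_j^{2b}\,v_{\mu_j}(x_j)\le\kappa^2.$$
*If the hypothesis holds only for the cubes in one orthant, the limit superior is at most a constant $C_1(\nu,D,\sigma)$.*

*Proof.* Let $g_j$ attain $v_{\mu_j}(x_j)$, and put $G_j(\xi)=\rho_j^{-\nu}g_j(x_j+\rho_j\xi)$. Scaling gives
$$|G_j|_m^2+\int G_j^2\,\mathrm d\tilde\mu_j\le1,\qquad\lambda_j^{2b}v_{\mu_j}(x_j)=\sigma^{4b}G_j(0)^2 .$$
Let $\ell=\lceil m\rceil$ and
$$E_\xi(\omega)=e^{i\omega\cdot\xi}-\mathbf 1_{|\omega|\le1}\sum_{l<\ell}\frac{(i\omega\cdot\xi)^l}{l!}.$$
Since $2m>D$, the map $\xi\mapsto|\omega|^{-m}E_\xi$ is continuous into $L^2$, with norm at most $C(1+|\xi|^\ell)$. The functions $(2\pi)^{-D}\int\hat G_jE_\xi$ are therefore locally equicontinuous in $\xi$ and obey a bound of the same form. Each differs from $G_j$ by a polynomial of degree less than $\ell$.

Choose finitely many small cubes in the orthant, such that the values at any one point from each cube control the coefficients of such a polynomial. For large $j$, each cube has $\tilde\mu_j$-mass at least half its volume, so it contains a point where $|G_j|\le C$. The polynomials are thus bounded. This proves the orthant claim.

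Under the full hypothesis, pass to a subsequence that realizes the limit superior and along which $G_j\to G$ locally uniformly. The convergence also holds in the sense of tempered distributions. Lower Riemann sums give $\int G^2\le\liminf\int G_j^2\,\mathrm d\tilde\mu_j$, so $G\in L^2$. Any weak $L^2$ limit of $|\omega|^m\hat G_j$ equals $|\omega|^m\hat G$ away from the origin, so $|G|_m\le\liminf|G_j|_m$. Now (1) gives $G(0)^2\le c_0$. ∎

**Lemma B.2 (summed variances).** *For every box $Q$ and $\delta>0$ there is $C$ such that, for every sequence of episodes,*
$$\sum_{t\le T}\ \sum_{h:\,x_{t,h}\in Q}v_{t-1}(x_{t,h})\le(1+\delta)\frac{\kappa^2}{\theta}|Q|^{2b}\mu_T(Q)^\theta+C .$$
*Moreover, $\max_hv_{t-1}(x_{t,h})\to0$ as $t\to\infty$.*

*Proof.* Let $I(\mu)=\log\det\big(\mathrm{Id}+\sigma^{-2}\int k(x,\cdot)\otimes k(x,\cdot)\,\mu(\mathrm dx)\big)$. This functional is concave, and its gradient is $\sigma^{-2}v_\mu$.

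Take a box $Q'$ whose interior contains $\overline Q$. Let $\mu^\lambda$ be $\lambda$ times Lebesgue measure on $Q'$. By Lemma B.1, $\lambda^{2b}v_{\mu^\lambda}$ is bounded on $Q'$, and is at most $\kappa^2+o(1)$ uniformly on compact subsets of the interior. Comparison with Lebesgue measure on all of $\mathbb R^D$ gives
$$v_{\mu^\lambda}\ge(2\pi)^{-D}\int\frac{\mathrm d\omega}{(1+|\omega|^2)^m+\lambda/\sigma^2}\sim\kappa^2\lambda^{-2b}.$$
So $\int_{Q'}v_{\mu^\lambda}\sim\kappa^2|Q'|\lambda^{-2b}$. Integrating in $\lambda$ yields $\sigma^2I(\mu^\lambda)\sim\kappa^2|Q'|\lambda^\theta/\theta$. For a measure $\mu$ of mass $N$ on $Q$, take $\lambda=N/|Q'|$. Concavity gives, uniformly in $\mu$ as $N\to\infty$,
$$\sigma^2I(\mu)\le\sigma^2I(\mu^\lambda)+\langle v_{\mu^\lambda},\mu-\mu^\lambda\rangle\le(1+o(1))\frac{\kappa^2}\theta|Q'|^{2b}N^\theta.\tag{2}$$

Let $\tau_t=\sigma^{-2}\sum_{h:x_{t,h}\in Q}v_{t-1}(x_{t,h})$, which is bounded. Discarding data increases variances, and $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$. Hence, for any set of episodes, the sum of $\log(1+\tau_t)$ over the set is at most $I$ of their visits to $Q$.

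If $N$ episodes have $\tau_t>\epsilon$, then (2) gives $N\log(1+\epsilon)\le C(HN)^\theta$. So $N$ is bounded in terms of $\epsilon$. Taking $Q=\mathcal X$ proves the last claim. In all other episodes $\tau_t\le(1+\epsilon)\log(1+\tau_t)$. Sum these bounds and apply (2), with $\epsilon$ small and $Q'$ close to $Q$. ∎

For lower bounds we construct perturbations that the data cannot resolve. Fix a grid $\mathcal G_n$ and $\eta\in(0,1/2)$. By (1), there is $\psi\in C_c^\infty$, independent of the grid, with
$$|\psi|_m^2+\int\psi^2=1-\eta,\qquad\psi(0)>(1-\eta)\sqrt{c_0}.$$
Let $u$ be the smoothed density of $z_T$. Put $\rho=T^{-1/(2m)}$ and $\rho_Q=(\sigma^2/(Tu_Q))^{1/(2m)}$. The ratio $\rho_Q/\rho$ stays in a compact subset of $(0,\infty)$. For $x\in Q$, define a bump and its cost:
$$\psi_x=\rho_Q^\nu\,\psi\Big(\frac{\cdot-x}{\rho_Q}\Big),\qquad B(x)=|\psi|_m^2+\frac\eta2+\sigma^{-2}\int_Q\psi_x^2\,\mathrm d\mu_T.$$
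We have $\rho_Q^\nu\sqrt{c_0}=\kappa(Tu_Q)^{-b}$ and $\sigma^{-2}\rho_Q^{2m}\mu_T(Q)\le|Q|$. With Fubini's theorem, these give
$$\psi_x(x)>(1-\eta)\kappa(Tu_Q)^{-b},\qquad B\ge\frac\eta2,\qquad\frac1{|Q|}\int_QB\le1-\frac\eta2.\tag{3}$$

**Lemma B.3 (almost orthogonal bumps).** *There is $L=L(n,\eta)$ with the following property for all large $T$, uniformly in the data. If a set of points is $L\rho$-separated and stays at distance at least $L\rho$ from the cell boundaries, then for all real coefficients $t_x$,*
$$\Big\|\sum_xt_x\psi_x\Big\|_{\mu_T}^2\le\sum_xB(x)t_x^2 .$$
*In particular, $v_T(x)\ge(1-\eta)^2\kappa^2(Tu_Q)^{-2b}/B(x)$ at each such point.*

*Proof.* Take $L$ so large that the bumps have radius less than $L\rho/4$. Their supports are then disjoint and lie inside their cells, so the data term of the norm is diagonal. The other term has entries
$$\langle\psi_x,\psi_{x'}\rangle=(2\pi)^{-D}\int(\rho^2+|\omega|^2)^mF(\omega)\,e^{i\omega\cdot(x'-x)/\rho}\,\mathrm d\omega,$$
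where $F$ ranges over a bounded set of Schwartz functions. The diagonal entries tend uniformly to $|\psi|_m^2$.

A derivative of order $l$ of $(\rho^2+|\omega|^2)^m$ is at most $C(\rho^2+|\omega|^2)^{m-l/2}$. For $l\le D+1$ we have $2m-l>-1$, so these derivatives are locally integrable, uniformly in $\rho$. Integration by parts gives $|\langle\psi_x,\psi_{x'}\rangle|\le C(\rho/|x-x'|)^{D+1}$. The off-diagonal row sums are therefore at most $CL^{-D-1}$, which is below $\eta/4$ for large $L$. Schur's test proves the inequality. For the last claim, use $g=\psi_x/\sqrt{B(x)}$ in the definition of $v_T$. ∎

## C Proof of Theorem 4.1

Put $W_T=\kappa^{-2p}T^\beta U(\varphi(v_T))$ and $R^*=R_\gamma^*$. We bound $W_T$ from below for arbitrary data, and bound a weighted average of $W_t$ from above using the agent's greediness. Monotonicity then closes the gap.

**Step 1: the lower bound.** Lemma B.3 and the hypothesis on $\varphi$ give
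$$W_T\ge\kappa^{-2p}T^\beta\int\varphi(v_T)\,z_*\ge(1-\eta)^{2p}\int u^{-\beta}B^{-p}z_*-o(1).$$
The factor $u^{-\beta}B^{-p}$ is bounded in terms of $\eta$ alone. Replacing $z_*$ by its cell averages therefore changes the integral by an amount that vanishes as $n\to\infty$. After this replacement, Jensen's inequality and (3) bound the integral below by $\int u^{-\beta}z_*$.

Apply Lemma A.1(3), and let $T\to\infty$, $n\to\infty$ and $\eta\to0$ in this order. For every weight $w$,
$$W_T\ge(R^*)^{1/\gamma}\Psi_w(z_T)^{-\beta/\gamma}-o(1).$$
Every limit point $z$ of $z_T$ lies in $\mathcal K$. Along a subsequence with $z_T\to z$, Lemma A.1(1) gives
$$\liminf W_T\ge R^*\big(R^*/R_\gamma(z)\big)^{\beta/\gamma}\ge R^*.\tag{4}$$
By compactness, $\liminf_TW_T\ge R^*$.

**Step 2: the weighted average.** Let
$$Y_t=\kappa^{-2p}\,t^{\beta-2b}\sum_h\varphi(v_{t-1}(x_{t,h})).$$
These variables are bounded, because $\beta\le2b$. Their conditional means are at least $(1-o(1))\,t^{\theta-1}W_{t-1}$, which is not summable. For bounded nonnegative adapted variables whose conditional means have a divergent sum, the sum of the variables is almost surely asymptotic to the sum of the means (Dubins and Freedman 1965). So it suffices to bound $\sum_{t\le T}Y_t$. By the last claim of Lemma B.2, we may replace $\varphi(v)$ by $v^p$.

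Fix a weight $w$ and put $\zeta=w^{-1/\beta}$. The weighted AM–GM inequality gives, pointwise,
$$\kappa^{-2p}t^{\beta-2b}v^p\le p\,\kappa^{-2}\zeta^{2b-\beta}v+(1-p)\,t^{-2b}w.\tag{5}$$
Summed over all visits, the last term is at most $(1-p)(U(w)+o(1))T^\theta/\theta$, again by Dubins and Freedman.

For the first term, fix a grid and let $\zeta_Q=\sup_Q\zeta$. Lemma B.2 bounds its sum by
$$\frac{pT^\theta}\theta\Big(\sum_Q\zeta_Q^{-\beta}\,(\zeta_Q|Q|)^{2b}\,z_T(Q)^\theta+o(1)\Big).$$
Since $2b+\theta=1$, AM–GM bounds the sum over $Q$ by $2b\sum_Q\zeta_Q^\gamma|Q|+\theta\langle w,z_T\rangle$. Also $\limsup\langle w,z_T\rangle\le U(w)$.

Now refine the grid, and use $2bp=\beta$ and $p\theta+1-p=\gamma$. We obtain
$$\limsup_T\ \theta T^{-\theta}\sum_{t\le T}t^{\theta-1}W_t\le\beta\int w^{-\gamma/\beta}+\gamma U(w).$$
By Lemma A.1(2), the right side can be replaced by $R^*$.

**Step 3: convergence.** Variances decrease with $t$, so $W_t\ge(t/T)^\beta W_T$ for $t\le T$. Suppose that $W_T\ge R^*+\delta$ infinitely often. For each such $T$, we then have $W_t\ge R^*+\delta/2$ on an interval $[(1-c)T,T]$, with $c>0$ fixed. Together with Step 1, this contradicts Step 2. Hence $W_T\to R^*$. Inequality (4) now forces $R_\gamma(z)=R^*$ at every limit point $z$. ∎

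## D Proof of Theorem 3.1

Here $\gamma=\alpha$, $\beta=b$, $R^*=R_\alpha^*$ and $c_\sigma=1/(\sigma\sqrt{2\pi})$. The uniform policy shows that $R^*>0$. We first reduce the planning error to the posterior variance, which gives part 2. We then construct hard rewards, which gives parts 1 and 3.

The paths of $f$ are continuous, and $\mathbb E\|f\|_\infty<\infty$. On compact sets, $P$ is uniformly continuous and bounded away from zero. This yields three facts, with constants that depend on $f$.

- **(F1)** At every step, the state density of every policy lies in an interval $[P_{\min},P_{\max}]\subset(0,\infty)$.
- **(F2)** As $\|\tilde f-f\|_\infty\to0$, the laws of $(x_1,\dots,x_H)$ under $\tilde f$ and $f$ agree within a factor $1+o(1)$, uniformly over policies. If $\tilde f$ is only known to be bounded, they agree within a constant factor.
- **(F3)** Define the *flattened* MDP by drawing state cells from $\mathcal M_n(\tilde f)$ and placing the state uniformly in its cell. There are $\chi_n\to0$ such that, if $\|\tilde f-f\|_\infty\le1/n$, the true and flattened laws of $(x_1,\dots,x_H)$ agree within a factor $1+\chi_n$ for every policy. In the flattened MDP, the cells visited by any policy follow a policy of $\mathcal M_n(\tilde f)$.

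### D.1 From variance to planning error

**Lemma D.1.** *If $\|\hat f_T-f\|_\infty=o_P(1)$, then the plug-in planner satisfies*
$$\mathrm{Err}_T/\varepsilon_T\le(1+o_P(1))\,\kappa^{-1}T^bU(\sqrt{v_T})+o_P(1).$$

*Proof.* Let $e=f-\hat f_T$. Fix a normalized reward, and define its true gaps $\Delta_h(x)=V_h^*(s)-\mathbb E\,F_h(x,y)\ge0$. Replacing $f$ by $\hat f_T$ changes $\mathbb E\,F_h(x,y)$ by some amount $e_h(x)$. The total variation distance between the two Gaussian laws gives $|e_h(x)|\le c_\sigma|e(x)|$.

Write $\hat J$ and $\hat{\mathbb E}$ for returns and expectations in the model. Telescoping gives
$$\hat J(\pi)=\max J+\hat{\mathbb E}^\pi\sum_h(e_h-\Delta_h)(x_h).$$
Compare $\hat\pi_r$ with a true optimal policy whose gaps vanish at all states. This yields
$$\hat{\mathbb E}^{\hat\pi_r}\sum_h\Delta_h(x_h)\le2c_\sigma\sup_\pi\hat{\mathbb E}^\pi\sum_h|e(x_h)|.$$
The true suboptimality is $\mathbb E^{\hat\pi_r}\sum_h\Delta_h(x_h)$. By (F2),
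$$\mathrm{Err}_T\le(2+o_P(1))\,c_\sigma U(|e|).\tag{6}$$

Given the data, $e$ is a centered Gaussian field with independent coordinates. Fix $s$, and let $M(s)=\max\{T^{-b},\max_a\sqrt{v_T(s,a)}\}$. Fix also $\eta>0$ and a non-integer $\nu'\in(0,\nu)$, and put $\iota=\min(\nu',1)/2$.

Suppose $\|g\|_{\mu_T}\le1$. Then $|g(s,\cdot)|\le M(s)$, and Sobolev embedding gives $\|g(s,\cdot)\|_{C^{\nu'}(\mathcal A)}\le C$. Interpolating between these two bounds,
$$|g(s,a)-g(s,a')|\le CM(s)^{1-\iota/\nu'}|a-a'|^\iota\le CM(s)\big(T^{b/\nu'}|a-a'|\big)^\iota .$$
Taking the supremum over $g$ shows that the same bound holds for the canonical metric of each coordinate of $e(s,\cdot)$. It also holds for the increments of $\sqrt{v_T(s,\cdot)}$.

Take a net of $\mathcal A$ with mesh $T^{-b/\nu'-\eta}$. It has $O(T^{d_A(b/\nu'+\eta)})$ points. By Dudley's entropy bound, the expected maximal oscillation of $e(s,\cdot)$ at this mesh is $O(M(s)T^{-\eta\iota}\sqrt{\log T})$. On the net, use Gaussian tails and a union bound at the level $\Lambda'=\sqrt{2d_A(b/\nu'+2\eta)\log T}$. Together these give, uniformly in $s$ and the data,
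$$\mathbb E\Big[\sup_a\big(|e(s,a)|-\Lambda'\sqrt{v_T(s,a)}\big)_+\ \Big|\ \text{data}\Big]=o(1)\,M(s).$$
Integrate over $s$, and apply Markov's inequality and (F1):
$$U(|e|)\le\Lambda'\,U(\sqrt{v_T})+o_P(1)\int_{\mathcal S}M .$$
Playing the most uncertain action at the first step shows that $\int M\le|\mathcal S|T^{-b}+U(\sqrt{v_T})/P_{\min}$. Finally, $\Lambda'/\Lambda_T\to1$ as $\nu'\uparrow\nu$ and $\eta\downarrow0$. Substituting in (6) proves the lemma. ∎

### D.2 Attainment

**Algorithm 2.** The posterior means form a closed martingale in $C(\mathcal X;\mathbb R^q)$. They therefore converge in the uniform norm, almost surely and in $L^1$, and in particular they stay bounded.

By (F1), (F2) and comparison with the uniform policy, the true expected bonus in episode $t$ is at least $c\int\sqrt{v_{t-1}}$, for a random $c>0$. The collected bonuses tend to zero by Lemma B.2. The martingale law of large numbers and the monotonicity of $v_t$ then give $\int\sqrt{v_t}\to0$. Hence
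$$\mathbb E\int|\hat f_t-f|^2=q\,\mathbb E\int v_t\to0,$$
so the uniform limit of $\hat f_t$ is $f$.

By (F2), the algorithm satisfies the hypothesis of Theorem 4.1 with $p=1/2$, conditionally on $f$. Thus $\kappa^{-1}T^bU(\sqrt{v_T})\to R^*$, and Lemma D.1 applies.

**Algorithm 1.** The same consistency argument applies to uniform actions, so $\mathbb E\|\tilde f-f\|_\infty\to0$. Jensen's inequality gives $\mathbb E\|\hat f_T-\tilde f\|_\infty\le\mathbb E\|f-\tilde f\|_\infty$. Hence Lemma D.1 applies again, and it remains to bound $U(\sqrt{v_T})$.

Fix $n$ and work on the event $\|\tilde f-f\|_\infty\le1/n$. Let $\tilde u=\tilde d(Q)/|Q|$ on each cell $Q$. Every cell is reachable and $t^\alpha$ has infinite slope at zero, so $\tilde u>0$. As in Zhang et al. (2021, Appendix C), first-order optimality gives
$$\sum_Qd(Q)\,\tilde u_Q^{-b}\le\int\tilde u^\alpha\qquad\text{for every occupancy $d$ of }\mathcal M_n(\tilde f).$$
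By (F3), $\int\tilde u^\alpha\le(1+\chi_n)R^*$, and therefore
$$U(\tilde u^{-b})\le(1+\chi_n)^2R^*.\tag{7}$$
With (F1), this also bounds $\tilde u$ below by a positive constant that does not depend on $T$.

The policy of line 4 has occupancy density at least $\vartheta_n\tilde u$, where $\vartheta_n=(1-1/n)^H/(1+\chi_n)$. On $\mathcal S\times\mathcal A_\partial$ its density is at least $nP_{\min}$.

Partition $\mathbb R^D$ into cubes of side $T^{-\tau}$, where $1/(2m)<\tau<1/D$. Given $f$ and the pilot data, the remaining episodes are i.i.d. By Chernoff's bound, with probability tending to one, every cube inside $\mathcal X$ receives at least $1-o(1)$ times its expected number of visits. These cubes are much smaller than $T^{-1/(2m)}$, so Lemma B.1 applies along any sequence of points. For fixed $\delta>0$ it gives three uniform bounds.

- If $a\notin\mathcal A_\partial$ and $s$ is at distance at least $\delta$ from the state-cell boundaries, then $\sqrt{v_T}\le(1+o(1))\,\kappa(T\vartheta_n\tilde u)^{-b}$.
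- If $a\in\mathcal A_\partial$, then $\sqrt{v_T}\le C(TnP_{\min})^{-b}$, with $C$ independent of $n$.
- Everywhere, $\sqrt{v_T}\le C_{n,f}\,T^{-b}$.

By (F1), the states near the boundaries have occupancy $O(\delta)$. Letting $\delta\to0$ and using (7),
$$\kappa^{-1}T^bU(\sqrt{v_T})\le\vartheta_n^{-b}(1+\chi_n)^2R^*+C_f\,n^{-b}+o_P(1).$$
As $n\to\infty$, the first two terms on the right tend to $R^*$ almost surely. A diagonal argument gives a deterministic sequence $n_T\to\infty$ for which the bound is $R^*+o_P(1)$. This proves part 2.

### D.3 The lower bound

We show that for every algorithm and every weight $w$,
$$\mathrm{Err}_T/\varepsilon_T\ge(R^*)^{1/\alpha}\,\Psi_w(z_T)^{-b/\alpha}-o_P(1).\tag{8}$$
The hard reward offers a short menu of actions at each state. One action on the menu is unusually good, the others are unusually bad, and the planner cannot tell which is which.

Fix $n$ and $\eta$, and use the notation of Lemma B.3. A *rule* assigns an action cell to each pair of a step and a state cell. A policy *obeys* the rule if it always plays in the assigned cell. There are finitely many rules. Fix one, independently of $f$ and the data.

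**Step 1: sites.** Choose $\zeta>0$ so small that $\psi_x(s,a)\ge(1-\eta)\kappa(Tu_Q)^{-b}$ whenever $x=(s_0,a)\in Q$ and $|s-s_0|_\infty\le\zeta\rho$. Increase $L$ so that $N=L/\zeta$ is an integer and $N\ge4\sqrt D$. Number the residue classes of $i\in\mathbb Z^{d_S}$ modulo $N$ by $\mathrm{col}(i)\in\{1,\dots,N^{d_S}\}$. Consider the periodic set of *sites*
$$\big\{(\zeta\rho\,i,\ L\rho\,j):\ i\in\mathbb Z^{d_S},\ j\in\mathbb Z^{d_A},\ j_1\equiv\mathrm{col}(i)\ \bmod N^{d_S}\big\}.$$
This set is $L\rho$-separated, because two sites with the same $j$ have congruent $i$. The *tile* of a site is the state cube of side $\zeta\rho$ centered at its state.

In each cell $Q$, take a translate of this set and retain the sites at distance at least $L\rho$ from $\partial Q$. Their tiles cover all but an $o(1)$ fraction of the state cell. Each tile has $(c+o(1))\rho^{-d_A}$ sites, with a common $c>0$. From now on $i$ indexes tiles, and tiles from different cells $Q$ count as different.

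Let $B_i$ be the average of $B$ over the sites of tile $i$. Averaging over translations and using (3), we can choose the translate, as a function of the data, so that the mean of $B_i$ over the tiles of $Q$ is at most $1$.

In each tile, keep only the sites with $B(x)\le B_i/(1-\eta)$. By Markov's inequality, at least a fraction $\eta$ of them remain. Put $\tilde\psi_x=\sqrt{(1-\eta)/B_i}\;\psi_x$. Lemma B.3 gives
$$\Big\|\sum_xt_x\tilde\psi_x\Big\|_{\mu_T}^2\le\sum_xt_x^2 .$$

**Step 2: independent coefficients.** By duality, the last inequality says that the posterior covariance dominates $\sum_x\tilde\psi_x\otimes\tilde\psi_x$. After extending the probability space, we can therefore write the first coordinate of $f$ as
$$f_1=f^\circ+\sum_xg_x\tilde\psi_x .$$
Given the data, the $g_x$ are i.i.d. standard normal and independent of the continuous field $f^\circ$.

Let $s$ lie in tile $i$, and let $a$ be the action of a kept site $x$ of that tile. All other bumps vanish at $(s,a)$, so
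$$f_1(s,a)=f^\circ(s,a)+g_x\,\phi_i(s),\qquad\phi_i(s)\ge(1-\eta)^{3/2}\kappa(Tu_Q)^{-b}B_i^{-1/2}.$$
The function $\phi_i(s)=\tilde\psi_x(s,a)$ is the same for all kept sites of the tile.

**Step 3: the reward.** The *menu* of a tile is an unordered set of $\lceil\log T\rceil$ actions. It consists of the action of the site with the largest coefficient $g_i^+$, called the *top* action, and the actions of the sites with the smallest coefficients.

Each tile has at least $c'e^{\Lambda_T^2/2}$ kept sites. So the expected number of coefficients above $(1-\eta)\Lambda_T$ is at least a positive power of $T$, and likewise below $-(1-\eta)\Lambda_T$. There are polynomially many tiles. By Chernoff's bound, with probability tending to one, every tile has $g_i^+\ge(1-\eta)\Lambda_T$ and all its other menu coefficients at most $-(1-\eta)\Lambda_T$.

At step $h$ and state $s$, the rule selects a cell $Q$. If $s$ lies in a tile $i$ of $Q$, set
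$$r_h(s,a,y)=\mathbf 1\{a\in\text{menu of }i\}\cdot\mathbf 1\{y_1\ge f^\circ(s,a)+g_i^+\phi_i(s)\}.$$
If $s$ lies in no tile of $Q$, let the menu consist of the center of the action cell. Give that action reward $1/2$, and all other actions reward $0$.

This reward is Borel and upper semicontinuous in $a$. The best mean reward is exactly $1/2$ at every state. Hence each $V_h^*$ is constant, and $r$ is normalized.

An action off the menu has gap $1/2$. A non-top action on the menu of tile $i$ has gap $\frac12-\Phi\big(-(g_i^+-g_x)\phi_i(s)/\sigma\big)$, where $\Phi$ is the standard normal distribution function. On the event above, and for large $T$, this gap is at least
$$\bar\Delta_h(s)=(1-\eta)^3\,\varepsilon_T\,u_Q^{-b}B_i^{-1/2}.$$
Set $\bar\Delta_h=0$ off the tiles. Then $\bar\Delta_h\le C\varepsilon_T$ everywhere.

**Step 4: the planner cannot find the top actions.** The reward is determined by the data, $f^\circ$, the menus and the values $g_i^+$. Condition on all of these and on the planner's randomness. By exchangeability of the coefficients within a tile, the top action is uniform on each menu. Therefore
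$$\mathbb E\sum_h\int_{\text{tiles}}\hat\pi_{r,h}(\text{top action}\mid s)\,\mathrm ds\le\frac{H|\mathcal S|}{\log T}.$$
By (F1) and Markov's inequality, the expected number of top actions that $\hat\pi_r$ plays in the true MDP is $o_P(1)$.

Let $\pi'$ follow $\hat\pi_r$, but replace any off-menu action by the center of the assigned action cell. Then $\pi'$ obeys the rule. Couple the two trajectories until the first off-menu action. If one occurs, $\hat\pi_r$ incurs a gap of $1/2$, which exceeds $H\max\bar\Delta$ for large $T$. Otherwise the trajectories agree. It follows that
$$\mathrm{Err}_T\ge\mathbb E^{\pi'}\sum_h\bar\Delta_h(s_h)-o_P(\varepsilon_T).$$

By Jensen's inequality, the mean of $B_i^{-1/2}$ over the tiles of each cell is at least $1$. Apply (F3) with $\tilde f=f$, noting that states in the flattened MDP are uniform within their cells. We get
$$\frac{\mathrm{Err}_T}{\varepsilon_T}\ge\frac{(1-\eta)^3}{1+\chi_n}\cdot\big(\text{value of the rule in }\mathcal M_n(f)\text{ for the reward }u^{-b}\big)-o_P(1).$$

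**Step 5: the best rule.** The last bound holds for all of the finitely many rules at once. One of them is optimal in $\mathcal M_n(f)$ for the reward $u^{-b}$. By (F3), its value is at least $U(u^{-b})/(1+\chi_n)$. Apply Lemma A.1(3), and let $n\to\infty$ and $\eta\to0$. This proves (8).

**Parts 1 and 3.** Every subsequence has a further subsequence along which, almost surely, $\operatorname{dist}(z_T,\mathcal K)\to0$ and the error terms in (8) vanish for all weights in our countable set. Take any limit point $z$ of $z_T$ along it. Then $z\in\mathcal K$, and along the indices that converge to $z$, Lemma A.1(1) gives
$$\liminf\ \mathrm{Err}_T/\varepsilon_T\ge R^*\big(R^*/R_\alpha(z)\big)^{b/\alpha}\ge R^*.\tag{9}$$
This proves part 1. Under the hypothesis of part 3, we may also arrange that $\limsup\mathrm{Err}_T/\varepsilon_T\le R^*$ along the subsequence. Then (9) forces $z\in\mathcal Z_\alpha$ for every limit point $z$. This proves part 3. ∎

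## E An example that separates Rényi entropy from Shannon entropy

We prove Corollary 3.2. Let $\mathcal S$ and $\mathcal A$ be unit cubes, let $H=2$, and let $n$ be large. Let $p_0=1$. For $j\in\{1,3\}$, let $p_j$ be a continuous probability density on $\mathcal S$ that is bounded by $2e^{jn}$ and supported on a set of volume $e^{-jn}$.

The initial density is $\bar p=(1-1/n)p_1+p_0/n$. The kernel $\Gamma$ ignores $y$ and draws the next state from
$$(1-a_1)\,\bar p+a_1\,\frac{p_0+p_3}2,$$
where $a_1$ is the first coordinate of the action. Assumption 2.1 holds. Only the outcomes are unknown in this example, so $\mathcal K$ does not depend on $f$.

For $z\in\mathcal K$, the state marginal of $z/2$ is $(1-t/2)\,\bar p+(t/4)(p_0+p_3)$, where $t\in[0,1]$ is the mean of $a_1$ at the first step. The Shannon entropy of $p_j$ is $-jn+O(1)$. The entropy of a mixture of three densities is within $\log3$ of the weighted average of their entropies. So the marginal has entropy
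$$-n-nt/4+O(1).$$
Since $|\mathcal A|=1$, this also bounds the joint entropy from above.

The policy that always draws $a$ uniformly from $\{a_1\le1/n\}$ has joint entropy $-n-\log n+O(1)$. Hence the Shannon maximizer $z$ has $t=O((\log n)/n)$. Jensen's inequality in $a$ and the subadditivity of $t\mapsto t^\alpha$ give
$$R_\alpha(z)\le(2/n+t/2)^\alpha+O(e^{-bn}),$$
which tends to zero as $n\to\infty$. On the other hand, uniform actions give a second-step density of at least $1/4$, so $R_\alpha^*\ge4^{-\alpha}$. For large $n$ we therefore have $(R_\alpha^*/R_\alpha(z))^{b/\alpha}\ge C$, and (9) completes the proof. ∎
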